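# A lower bound for deterministic iterative methods for augmented systems, and a method that nearly attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOR-type methods for augmented systems, among them the improved symmetric SOR (ISSOR) method, solve exactly with the block $A$ and commonly replace the Schur complement by $Q=B^T\hat A^{-1}B$. For every pair of symmetric positive definite matrices $A,\hat A$, we bound from below the worst-case energy-norm error of all deterministic methods that know $A,\hat A,Q$ and use $k$ products with each of $B$ and $B^T$. The worst case is over $B\in\mathbb R^{m\times n}$ and the right-hand side, and we assume $3k+1\le n\le m-k$. The bound is an explicit product over the extreme eigenvalues of $\hat A^{-1}A$.

We also give a one-parameter minimal residual method. In exact arithmetic, from a start that satisfies the constraint, its relative error after $2k$ steps is at most the square of the best worst-case error possible in $k$ steps. When $A$ is the five-point vector Laplacian, $\hat A$ is its diagonal or tridiagonal part and the tolerance is fixed, the optimal worst-case number of steps has order $h^{-2/3}$. We determine it within an asymptotic factor of $1.191$. The ISSOR method needs at least order $h^{-1}$ steps.

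*2020 Mathematics Subject Classification.* 65F10, 65Y20.

*Key words and phrases.* Augmented system, ISSOR, constraint preconditioner, lower bound, Cayley transform.

## 1. Introduction

We study the linear system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix}\tag{1.1}$$

with a symmetric positive definite (SPD) matrix $A\in\mathbb R^{m\times m}$ and a matrix $B\in\mathbb R^{m\times n}$ of rank $n$. Such systems arise in equality-constrained minimization, generalized least squares and incompressible flow. We denote the solution by $(x^*,y^*)$ and the Schur complement by $S=B^TA^{-1}B$.

Relaxation methods for (1.1) include the SOR-like method of Golub, Wu and Yuan [8], the symmetric versions in [4, 20], and the ISSOR method of Salkuyeh, Shamsi and Sadeghi [18]. Each solves with $A$ and with an approximation $Q$ of $S$. In the experiments of [18],

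$$Q=B^T\hat A^{-1}B,\tag{1.2}$$

where $\hat A$ is the tridiagonal part of $A$ (Case I) or its diagonal (Case II). We allow any SPD matrix $\hat A$.

The authors of [18] suggest improving their method along the lines of the generalized SOR (GSOR) method of Bai, Parlett and Wang [2]. The optimal GSOR factor is $(\sqrt\rho-\sqrt{\mu_0})/(\sqrt\rho+\sqrt{\mu_0})$, where $\mu_0$ and $\rho$ are the smallest and largest eigenvalues of $Q^{-1}S$. Huang and Zhou [10] showed that a large family of variants does no better. We ask how much any method can gain from the same ingredients, for the matrices $A$ and $\hat A$ at hand.

To make this precise, let $q=0$. A ***$k$-step method*** is a deterministic algorithm that is given $A,\hat A,Q,b$, requests at most $k$ products with $B$ and at most $k$ products with $B^T$, and returns a pair $(x,y)$. It may choose the vectors and the order of its requests adaptively. All other computation is free, including a full eigendecomposition of $\hat A^{-1}A$. For given parameters, $k$ ISSOR steps from the zero vector form such a method.

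Write $\|v\|_M^2=v^TMv$ and $\|(x,y)\|_E^2=\|x\|_A^2+\|y\|_S^2$. For fixed $A$, $\hat A$ and $n$, put

$$E_k=\inf_{k\text{-step methods}}\ \sup_{B,\ b\ne0}\ \frac{\|(x-x^*,\,y-y^*)\|_E}{\|(x^*,y^*)\|_E}.$$

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\hat A^{-1}A$. For $t>0$ define

$$c_j(t)=\frac{|\lambda_j-t|}{\lambda_j+t},\qquad j=1,\dots,m.$$

Let $\Gamma_k(t)$ be the product of the $k$ largest of these numbers, and let $\Gamma_k=\min_t\Gamma_k(t)$. Our main result is that, for all SPD matrices $A$ and $\hat A$,

$$\sqrt{\Gamma_{2k}}\ \le\ E_k\ \le\ \Gamma_k\qquad\text{if }3k+1\le n\le m-k.\tag{1.3}$$

The upper bound comes from an explicit method that uses no eigenvectors. In this range of $k$, that method is therefore optimal within a factor of two in the number of steps.

Lower bounds obtained by answering requests adversarially are classical; see Nemirovsky [15], and [5] for recent results on general linear systems. For constrained problems, Ouyang and Xu [16], Salim et al. [17] and Li and Grigas [12] prove bounds of optimal order in terms of norms or condition numbers. They choose the objective function to be difficult. Liu et al. [13] account for eigenvalue decay, up to logarithmic factors, for an unknown Hessian. In (1.3), by contrast, $A$ is arbitrary and fully known to the method, so its eigenvectors cannot be hidden by a rotation. We know of no earlier bound of this kind.

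On the algorithmic side, the Cayley transform of $\hat A^{-1}A$ underlies the scheme of Eyre and Milton [7] and the analysis of GMRES-accelerated ADMM by Zhang and White [21]. The latter authors also give an instance on which their method converges no faster than $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step, where $\kappa=\lambda_m/\lambda_1$. Both schemes solve with a shifted matrix. Our method needs no shifted solve, and the Cayley transform appears in the inverse of its preconditioned matrix. This allows us to apply an inequality of Moret [14], in the form given by Blechta [3], with no additional factor.

Section 2 presents the method and Section 3 proves the lower bound. Section 4 selects the parameter, proves (1.3) and compares the method with the standard ones. Section 5 treats the two test problems of [18], and Section 6 concludes. Arithmetic is exact throughout.

## 2. The averaged correction method

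Suppose that $B^Tx=q$ and let $r=b-Ax-By$. Every vector $u$ gives a correction

$$\eta=Q^{-1}B^Tu,\qquad \xi=t^{-1}\big(u-\hat A^{-1}B\eta\big),$$

and $B^T\xi=0$ by (1.2). The choice $u=\hat A^{-1}r$ is the constraint preconditioner [11] with leading block $t\hat A$. The choice $u=tA^{-1}r$ is the SIMPLE correction; see [19]. We take the mean of the two and apply the generalized conjugate residual (GCR) method [6] in the inner product $\langle v,w\rangle=v^TA^{-1}w$.

**Algorithm 1: The averaged correction method**

1. Choose $t>0$ and $(x^{(0)},y^{(0)})$ with $B^Tx^{(0)}=q$. Set $r_0=b-Ax^{(0)}-By^{(0)}$.
2. For $k=0,1,2,\dots$, while $r_k\neq0$, Do
   - $u=\frac12(\hat A^{-1}r_k+tA^{-1}r_k)$, $\ \eta_k=Q^{-1}B^Tu$, $\ v=B\eta_k$;
   - $\xi_k=t^{-1}(u-\hat A^{-1}v)$, $\ d_k=A\xi_k+v$;
   - for $i<k$, subtract $\dfrac{\langle d_i,d_k\rangle}{\langle d_i,d_i\rangle}(\xi_i,\eta_i,d_i)$ from $(\xi_k,\eta_k,d_k)$;
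   - $\alpha_k=\langle d_k,r_k\rangle/\langle d_k,d_k\rangle$;
   - $x^{(k+1)}=x^{(k)}+\alpha_k\xi_k$, $\ y^{(k+1)}=y^{(k)}+\alpha_k\eta_k$, $\ r_{k+1}=r_k-\alpha_kd_k$.
3. EndDo

If $A^{-1}r_k$ and $A^{-1}d_k$ are carried along, a step requires one solve with $A$, one with $Q$, two with $\hat A$, and one product with each of $A,B,B^T$. Unlike ISSOR, the method stores its earlier directions. An admissible start is $x^{(0)}=\hat A^{-1}BQ^{-1}q$, which is zero when $q=0$.

The proofs use the following normalization. With $P=(t\hat A)^{1/2}$, replace $A,\hat A,B,b,x$ by $P^{-1}AP^{-1}$, $P^{-1}\hat AP^{-1}$, $P^{-1}B$, $P^{-1}b$, $Px$. This preserves $Q$, $S$, the energy norm, Algorithm 1 and the class of $k$-step methods. We may therefore assume

$$t\hat A=I.\tag{2.1}$$

Then $A$ has the eigenvalues $\lambda_j/t$, and its Cayley transform

$$C=(A-I)(A+I)^{-1}$$

has the singular values $c_j(t)$.

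We also note that if $B^Tx=q$, then

$$\|b-Ax-By\|_{A^{-1}}=\|(x-x^*,\,y-y^*)\|_E,\tag{2.2}$$

because the cross term $(x-x^*)^TB(y-y^*)$ vanishes.

**Lemma 1.** *Let $G\in\mathbb R^{m\times m}$ be nonsingular, and let $s_1\ge\dots\ge s_m$ be the singular values of $I-G^{-1}$. For every vector $r$ and every $k\le m$,*

$$\min_{\deg\pi\le k,\ \pi(0)=1}\|\pi(G)r\|_2\le s_1\cdots s_k\,\|r\|_2 .$$

*Proof.* This is [3, Lemma 4.3] with $\lambda=1$. It builds on [14]. □

**Theorem 1.** *For every $B$ of rank $n$, every right-hand side, every $t>0$ and every $k\le m$, Algorithm 1 does not break down before reaching the solution, and*

$$\|(x^{(k)}-x^*,\,y^{(k)}-y^*)\|_E\le\Gamma_k(t)\,\|(x^{(0)}-x^*,\,y^{(0)}-y^*)\|_E .$$

*Proof.* Assume (2.1), and let $\Pi$ be the orthogonal projector onto the range of $B$. Before orthogonalization,

$$d_k=\tfrac12\big(A(I-\Pi)+\Pi\big)(I+A^{-1})\,r_k .$$

Put

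$$M_\pm=A^{1/2}(I-\Pi)\pm A^{-1/2}\Pi,\qquad H_\pm=\tfrac12\big(A^{1/2}\pm A^{-1/2}\big).$$

Then the vectors $A^{-1/2}r_k$ are the residuals of the Euclidean GCR method for the matrix $G=M_+H_+$.

We have

$$M_+^TM_+=M_-^TM_-=(I-\Pi)A(I-\Pi)+\Pi A^{-1}\Pi,$$

and this matrix is positive definite. Hence $M_+$ is nonsingular and $R=M_-M_+^{-1}$ is orthogonal. Moreover,

$$H_+M_+-H_-M_-=(H_+-H_-)A^{1/2}(I-\Pi)+(H_++H_-)A^{-1/2}\Pi=I .$$

Multiply by $H_+^{-1}$ on the left and by $M_+^{-1}$ on the right. Since $H_+^{-1}H_-=C$, we obtain

$$I-G^{-1}=CR .$$

Thus the singular values of $I-G^{-1}$ are the numbers $c_j(t)$, whatever $B$ is.

These numbers are less than one, so $G^{-1}$, and hence $G$, has a positive definite symmetric part. For such a matrix GCR does not break down, and its $k$th residual attains the minimum in Lemma 1; see [6]. All iterates satisfy $B^Tx^{(k)}=q$, so (2.2) gives the assertion. □

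## 3. A lower bound for all deterministic methods

The adversary below has one free sign for each product with $B^T$. The next lemma shows, by averaging, that some sequence of signs works even though later requests depend on earlier signs.

**Lemma 2.** *Let $\mathcal U$ and $\mathcal W$ be Euclidean spaces with orthonormal bases $e_0,\dots,e_k$ and $e_1',\dots,e_k'$, in which determinants are taken. Define $X:\mathcal U\to\mathcal W$ by $Xe_0=0$ and $Xe_j=\beta_je_j'$, where $0\le\beta_j<1$.*

*Suppose that each $\sigma\in\{-1,1\}^k$ is assigned orthonormal bases $u_1,\dots,u_{k+1}$ of $\mathcal U$ and $w_1,\dots,w_k$ of $\mathcal W$, with $\det[u_1,\dots,u_{k+1}]=1$. Suppose also that, for each $j\le k$, the vectors $u_j$ and $\sigma_jw_j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. Put*

$$D(v)=\det[\,u_1-X^Tw_1,\ \dots,\ u_k-X^Tw_k,\ v\,].$$

*Then $D(u_{k+1})>0$ for every $\sigma$, and for at least one $\sigma$,*

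$$|D(e_0)|\ge\beta_1\cdots\beta_k\,D(u_{k+1}).\tag{3.1}$$

*Proof.* In the basis $u_1,\dots,u_{k+1}$, the number $D(u_{k+1})$ has the form $\det(I-N)$ with $\|N\|_2\le\|X\|_2<1$. Hence it is positive.

Let $\mathbb E$ denote the mean over all $\sigma$, and put $\delta=\det[w_1,\dots,w_k]=\pm1$. We claim that

$$\mathbb E\,D(u_{k+1})=1,\qquad \mathbb E\,[\delta D(e_0)]=\beta_1\cdots\beta_k .\tag{3.2}$$

We use two facts. First, a determinant depends on a group of its columns only through their exterior product, and it does so linearly. Second, every orthonormal basis $z_1,\dots,z_d$ of an oriented Euclidean space satisfies

$$\det[z_1,\dots,z_d]\ z_{j+1}\wedge\dots\wedge z_d=\star\,(z_1\wedge\dots\wedge z_j),\tag{3.3}$$

where the Hodge operator $\star$ is a fixed linear map.

Expand $D(u_{k+1})$ into $2^k$ terms by taking either $u_i$ or $-X^Tw_i$ in column $i$. The term that always takes $u_i$ equals $1$. In any other term, let $j$ be the last column in which $-X^Tw_j$ is taken. By (3.3), the product $u_{j+1}\wedge\dots\wedge u_{k+1}$ of the later columns is determined by $u_1,\dots,u_j$. The term is therefore $\sigma_j$ times a function of $\sigma_1,\dots,\sigma_{j-1}$, and its mean is zero.

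Expand $\delta D(e_0)$ in the same way. The term that always takes $-X^Tw_i$ equals

$$\delta^2\det[-\beta_1e_1,\dots,-\beta_ke_k,e_0]=\beta_1\cdots\beta_k .$$

In any other term, let $j$ be the last column in which $u_j$ is taken. The first $j$ columns depend only on $\sigma_1,\dots,\sigma_{j-1}$. The term depends linearly on

$$\delta\,w_{j+1}\wedge\dots\wedge w_k=\star(w_1\wedge\dots\wedge w_j),$$

which is $\sigma_j$ times a function of $\sigma_1,\dots,\sigma_{j-1}$. Again the mean is zero. This proves (3.2).

It follows that $\mathbb E\,[\,|D(e_0)|-\beta_1\cdots\beta_kD(u_{k+1})\,]\ge0$, which gives (3.1) for some $\sigma$. □

**Theorem 2.** *Let $A$ and $\hat A$ be SPD, $k\ge1$, $3k+1\le n\le m-k$ and $\lambda_{k+1}\le t\le\lambda_{m-k}$. Put*

$$\Delta_k(t)=\prod_{j=1}^k\sqrt{c_j(t)\,c_{m+1-j}(t)} .$$

*There is a right-hand side $(b,0)$, with $\|(x^*,y^*)\|_E=1$ for every $B$, such that the following hold.*

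*(a) For every $k$-step method there is a matrix $B$ with $Q=tI$ for which the output satisfies $\|y-y^*\|_S\ge\Delta_k(t)$. In particular, $E_k\ge\Delta_k(t)$.*

*(b) If the method uses at most $k-1$ products with $B^T$, there is also a matrix $B$ with $Q=tI$ for which $\|x-x^*\|_A\ge\frac12\Delta_k(t)$.*

*Proof.* Assume (2.1). The condition $Q=tI$ then says that $B$ has orthonormal columns.

*Step 1: the subspaces.* Let $f_1,\dots,f_m$ be orthonormal eigenvectors of $A$, in the order of the $\lambda_j$. Let $1\le j\le k$. On the plane spanned by $f_j$ and $f_{m+1-j}$, the matrix $C$ has the eigenvalues $-c_j(t)$ and $c_{m+1-j}(t)$. This plane therefore has an orthonormal basis $e_j,e_j'$ with $e_j^TCe_j=0$. Computing the determinant of $C$ on the plane, and choosing the sign of $e'_j$, we obtain

$$Ce_j=\beta_je_j',\qquad \beta_j=\sqrt{c_j(t)\,c_{m+1-j}(t)} .$$

Since $A(I-C)=I+C$, it follows that $A(e_j-\beta_je_j')=e_j+\beta_je_j'$.

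By the assumption on $t$, the plane spanned by $f_{k+1}$ and $f_{m-k}$ has an orthonormal basis $e_0,e_0'$ with $e_0^TAe_0=1$. Then $Ae_0-e_0$ is a multiple of $e_0'$.

Let $\mathcal U=\operatorname{span}(e_0,\dots,e_k)$ and $\mathcal W=\operatorname{span}(e_1',\dots,e_k')$. Let $\mathcal F$ be spanned by $e_0'$ and $n-k-2$ of the $m-2k-2$ unused eigenvectors. These three spaces are mutually orthogonal, and $\dim\mathcal F=n-k-1\ge2k$. With $X$ as in Lemma 2,

$$A(a-Xa)\in a+Xa+\mathcal F\qquad\text{for all }a\in\mathcal U.\tag{3.4}$$

Take $b=Ae_0$. By (2.2), $\|(x^*,y^*)\|_E=\|b\|_{A^{-1}}=1$ for every $B$.

*Step 2: the answers.* Fix $\sigma\in\{-1,1\}^k$. We run the method and define $B$ gradually, as an isometry on a growing subspace $\mathcal Y\subset\mathbb R^n$ that starts as $\{0\}$. To *adjoin* a unit vector $v\perp B\mathcal Y$ means to choose a unit vector orthogonal to $\mathcal Y$, map it to $v$, and enlarge $\mathcal Y$ accordingly. All free choices are made by fixed rules that depend only on the run so far.

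Suppose that the method requests $B\eta$. If $\eta\notin\mathcal Y$, adjoin a new vector of $\mathcal F$, taking as its preimage the normalized component of $\eta$ orthogonal to $\mathcal Y$. Return $B\eta$.

Suppose that the method makes its $j$th request of the form $B^Tg$. We answer as follows.

1. Choose a unit vector $u_j\in\mathcal U$, orthogonal to $u_1,\dots,u_{j-1}$, such that the $\mathcal U$-component of $g$ lies in $\operatorname{span}(u_1,\dots,u_j)$.
2. Choose $w_j'\in\mathcal W$ in the same way relative to $w_1,\dots,w_{j-1}$, and put $w_j=\sigma_jw_j'$.
3. Adjoin $(u_j+w_j)/\sqrt2$. If necessary, also adjoin one vector of $\mathcal F$ so that the $\mathcal F$-component of $g$ lies in $B\mathcal Y$.
4. Return the vector of $\mathcal Y$ whose image is the orthogonal projection of $g$ onto $B\mathcal Y$.

If the method stops after fewer than $k$ such requests, append requests with $g=0$. At most $2k$ vectors of $\mathcal F$ and $3k$ dimensions of $\mathbb R^n$ are used, so all these choices are possible.

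Now adjoin the rest of $\mathcal F$. Then $\dim\mathcal Y=n-1$ and

$$B\mathcal Y=\mathcal F\oplus\operatorname{span}(u_1+w_1,\dots,u_k+w_k).$$

Let $\bar y$ be a unit vector orthogonal to $\mathcal Y$, and let $u_{k+1}$ complete $u_1,\dots,u_k$ to an orthonormal basis of $\mathcal U$ with determinant $1$. Extend $B$ to two isometries $B_\pm$ by setting $B_\pm\bar y=\pm u_{k+1}$.

Every vector adjoined after a request $B^Tg$ is orthogonal to $g$, and so is $u_{k+1}$. Hence all the answers are correct for both $B_+$ and $B_-$, and the method returns the same pair $(x,y)$ for both.

As $\sigma$ varies, the bases constructed here satisfy the hypotheses of Lemma 2. Fix a $\sigma$ for which (3.1) holds.

*Step 3: a test vector.* Define $a\in\mathcal U$ by $a^Tv=D(v)/D(u_{k+1})$ for all $v\in\mathcal U$. Then

$$a^Tu_{k+1}=1,\qquad |a^Te_0|\ge\Delta_k(t).$$

For $j\le k$, the vector $a$ is orthogonal to $u_j-X^Tw_j$. Thus $u_j^Ta=w_j^TXa$, and we call this number $a_j$. Put $z=a-Xa$. By (3.4),

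$$z=\sum_{j=1}^ka_j(u_j-w_j)+u_{k+1},\qquad Az\in\sum_{j=1}^ka_j(u_j+w_j)+u_{k+1}+\mathcal F .$$

These formulas show that $Az$ lies in the range of $B_\pm$, and that

$$\|z\|_A=1,\qquad B_\pm^Tz=\pm\bar y,\qquad z^Tb=a^Te_0 .$$

For either matrix $B_\pm$, the constraint $B_\pm^Tx^*=0$ now gives $z^TAx^*=0$. Therefore

$$z^TB_\pm(y^*-y)=z^T(b-Ax^*)\mp\bar y^Ty=a^Te_0\mp\bar y^Ty .$$

For one of the two signs, the right side has modulus at least $\Delta_k(t)$. By the Cauchy–Schwarz inequality, the left side has modulus at most $\|z\|_A\|y-y^*\|_S$. This proves (a).

*Step 4: the error in $x$.* Let $v_0$ be a unit vector in $\operatorname{span}(u_k-w_k,u_{k+1})$ that is orthogonal to $z$. Extend $B$ from $\mathcal Y$ to a third isometry by setting $B_0\bar y=v_0$.

The vector $v_0$ is orthogonal to the first $k-1$ vectors $g$. Under the hypothesis of (b), the method therefore returns the same $x$ for $B_0$ and $B_+$. Since $B_0^Tz=0$, the solution for $B_0$ satisfies $z^TAx^*=z^Tb$. The solution for $B_+$ satisfies $z^TAx^*=0$. The two vectors $x^*$ are thus at least $\Delta_k(t)$ apart in the $A$-norm, and (b) follows. □

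**Remark.** The optimal parameters in [2, 18] use the extreme eigenvalues $\mu_0,\rho$ of $Q^{-1}S$. Disclosing these to the method changes little. If $3k+3\le n\le m-k$, make $f_1$ and $f_m$ two columns of $B$ and apply Theorem 2 on their orthogonal complement. Then $\mu_0=1/\lambda_m$ and $\rho=1/\lambda_1$ for all the matrices constructed, and the theorem holds with $\lambda_1$ and $\lambda_m$ deleted from the list of eigenvalues.

## 4. Choice of the parameter and near-optimality

The following parameter depends on two eigenvalues of $\hat A^{-1}A$ and not on $B$.

**Theorem 3.** *Let $A$ and $\hat A$ be SPD, $k\ge1$ and $3k+1\le n\le m-k$. Put $t_k=\sqrt{\lambda_{k+1}\lambda_{m-k}}$.*

*(a) We have $\sqrt{\Gamma_{2k}}\le E_k\le\Gamma_k$.*

*(b) For every $B$ of rank $n$ and every right-hand side, $2k$ steps of Algorithm 1 with $t=t_k$ multiply the energy norm of the error by at most $E_k^2$.*

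*(c) If $\lambda_1$ and $\lambda_m$ both have multiplicity greater than $k$, then, with $\kappa=\lambda_m/\lambda_1$,*

$$E_k=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .$$

*Proof.* For $q=0$, $k$ steps of Algorithm 1 from the zero vector form a $k$-step method. Hence $E_k\le\Gamma_k$ by Theorem 1.

The number $c_j(t)$ is an increasing function of $|\log(\lambda_j/t)|$, and $c_{k+1}(t_k)=c_{m-k}(t_k)$. So the $2k$ largest of the numbers $c_j(t_k)$ are those with $j\le k$ or $j>m-k$. By Theorem 2,

$$\Gamma_{2k}\le\Gamma_{2k}(t_k)=\Delta_k(t_k)^2\le E_k^2 .$$

This proves (a), and (b) follows from Theorem 1. In case (c), both $\Gamma_k(t_k)$ and $\Delta_k(t_k)$ equal the stated value. □

The standard methods have no guarantee of this kind. Let $\mathcal P_k$ be the set of polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. Take $q=0$ and start from zero. If $x^*=0$, an induction on the recurrences shows that $k$ steps of the SOR-like, GSOR or ISSOR method, with any parameters, give

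$$y^*-y=\pi(Q^{-1}S)\,y^*,\qquad\pi\in\mathcal P_k.\tag{4.1}$$

The same holds for the conjugate gradient (CG) method on $S$ with preconditioner $Q$. Next, let the columns of $Z$ be a basis of the null space of $B^T$, and write $x^*=Z\zeta$. Then $k$ steps of projected CG [9] give

$$x^*-x=Z\,\pi\big((Z^T\hat AZ)^{-1}Z^TAZ\big)\zeta,\qquad\pi\in\mathcal P_k.\tag{4.2}$$

**Theorem 4.** *For every $k\ge1$ and $0<\varepsilon<1$ there are matrices $A,\hat A,B$ with the following properties.*

*(a) Three steps of Algorithm 1 with $t=1$ multiply the energy norm of the error by at most $\varepsilon$, for every right-hand side.*

*(b) For some right-hand side with $x^*=0$, every pair satisfying (4.1) has relative error at least $1-\varepsilon$.*

*(c) For some right-hand side with $q=0$ and $y^*=0$, every pair satisfying (4.2) has relative error at least $1-\varepsilon$.*

*Proof.* Fix distinct numbers $\nu_1,\dots,\nu_k\in[1,1+\varepsilon]$. For small $\delta>0$, put $\Lambda=\operatorname{diag}(\delta^2,\nu_1,\dots,\nu_k)$ and

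$$A=\begin{pmatrix}\Lambda^{-1}&0\\0&\Lambda\end{pmatrix},\qquad\hat A=I,\qquad B=\begin{pmatrix}I\\0\end{pmatrix},\qquad Z=\begin{pmatrix}0\\I\end{pmatrix}.$$

All but two of the numbers $c_j(1)$ are less than $\varepsilon$, so (a) follows from Theorem 1.

The matrices inside $\pi$ in (4.1) and (4.2) both equal $\Lambda$. Let $\zeta=\Lambda^{-1/2}(1,\delta,\dots,\delta)^T$. Take the solution $(0,\zeta)$ for (b) and $(Z\zeta,0)$ for (c). In both cases the squared relative error is at least

$$\frac{\pi(\delta^2)^2+\delta^2\sum_i\pi(\nu_i)^2}{1+k\delta^2}.$$

Suppose that this quantity is at most $1$. Then $\pi(\nu_i)=O(1/\delta)$. Interpolation at $0,\nu_1,\dots,\nu_k$ shows that the coefficients of $\pi$ are $O(1/\delta)$, with constants independent of $\pi$. Hence $\pi(\delta^2)=1+O(\delta)$, and it suffices to take $\delta$ small. □

## 5. The two test problems

We now apply the theorems to the examples of [18]. The figures given for Algorithm 1 are proved bounds, not measurements.

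**Example 1.** Let $h=1/(p+1)$ and $T=h^{-2}\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{p\times p}$. Let $A$ be block diagonal with two blocks $I\otimes T+T\otimes I$. Here $m=2p^2$ and $n=p^2$. Put $\gamma=\pi h^2$ in Case I and $\gamma=\pi h^2/2$ in Case II.

**Theorem 5.** *Fix $0<\varepsilon<1$. For these matrices, let $K$ be the least $k$ with $E_k\le\varepsilon$, and put $K_0=\gamma^{-1/3}\log^{2/3}(1/\varepsilon)$. As $h\to0$,*

$$(1-o(1))\,K_0\le K\le\big((27/16)^{1/3}+o(1)\big)K_0,$$

*where $(27/16)^{1/3}<1.191$. With a suitable $t$, Algorithm 1 meets the upper bound for every $B$.*

*Proof.* Put $a_i=\sin^2(i\pi h/2)$. The eigenvalues of $\hat A^{-1}A$ are

$$\frac{2(a_i+a_l)}{1+2a_i}\quad\text{(Case I)},\qquad a_i+a_l\quad\text{(Case II)},\qquad 1\le i,l\le p,$$

each taken twice. They lie in $(0,2)$ and are symmetric about $1$.

Let $k=\lceil\theta K_0\rceil$ with $\theta>0$ fixed. Then $k\to\infty$ and $\gamma k\to0$, and $3k+1\le n\le m-k$ for small $h$. The number of pairs of positive integers with $i^2+l^2\le s$ is asymptotic to $\pi s/4$. Hence, uniformly for $j\le k+1$,

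$$\lambda_j=\gamma j+o(\gamma k),\qquad\lambda_{m+1-j}=2-o(1).$$

Also,

$$-\log c_j(t)=2\operatorname{artanh}\min(\lambda_j/t,\ t/\lambda_j).\tag{5.1}$$

For the lower bound take $t=\sqrt{\gamma k}$, which lies in $[\lambda_{k+1},\lambda_{m-k}]$ for small $h$. Then

$$-\log\Delta_k(t)=(1+o(1))\Big(\frac{\gamma k^2}{2t}+\frac{kt}2\Big)=(1+o(1))\,\theta^{3/2}\log\frac1\varepsilon .$$

If $\theta<1$, Theorem 2 gives $E_k>\varepsilon$ for small $h$. Since $E_k$ is nonincreasing in $k$, the lower bound follows.

For the upper bound take $t=\sqrt{4\gamma k/3}$. By (5.1), $-\log c_j(t)\ge\min(2\lambda_j/t,\,t)$ for every $j$, and the right side is nondecreasing in $j$. Therefore

$$-\log\Gamma_k(t)\ge\sum_{j=1}^k\min\Big(\frac{2\lambda_j}t,\ t\Big)=\Big(\frac23+o(1)\Big)kt=(1+o(1))\Big(\frac{16\,\theta^3}{27}\Big)^{1/2}\log\frac1\varepsilon .$$

If $\theta^3>27/16$, then $\Gamma_k(t)<\varepsilon$ for small $h$, and Theorem 1 applies. □

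For this particular spectrum, an upper bound of order $h^{-2/3}$ also follows for CG on the Schur complement, from interlacing and the classical treatment of large outlying eigenvalues [1]. Theorem 5 shows that no deterministic method improves on this order in the worst case over $B$.

The matrix $B$ used in [18] is the backward-difference gradient. Theorem 1 applies to it, although the lower bound of Theorem 5 need not. We check that ISSOR needs at least order $h^{-1}$ steps for this same $B$.

Let $y$ sample a fixed nonzero smooth function with compact support in the open unit square, and put $v=By$. Then $v^TAv=O(\|v\|_2^2)$. In both cases $\hat A-2h^{-2}I$ is positive semidefinite, so

$$\rho\ge\frac{v^TA^{-1}v}{v^T\hat A^{-1}v}\ge\frac{2\,\|v\|_2^2}{h^2\,v^TAv}\ge\text{const}\cdot h^{-2}.$$

An ISSOR step multiplies an error of the form $(e,0)$ with $B^Te=0$ by $(2-3\omega)/(2+\omega)$. On the whole convergence interval $0<\omega<2/(1+2\sqrt\rho)$ of [18, Theorem 2], this number exceeds

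$$\frac{\sqrt\rho-1}{\sqrt\rho+1}=1-O(h).$$

For such an error, ISSOR needs at least $\text{const}\cdot h^{-1}\log(1/\varepsilon)$ steps.

**Example 2.** Let $A=U^TU$ be the Moler matrix of order $m=288$. Here $U=I+\alpha N$, $\alpha=0.005$, and $N$ has ones above the diagonal and zeros elsewhere. Then

$$A=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T+\alpha^2N^TN .$$

The matrix $N^TN$ has the entries $\min(i,j)-1$. Hence the nonzero eigenvalues of $\alpha^2N^TN$ are

$$\delta_j=\frac{\alpha^2}{4\sin^2\big((2j-1)\pi/1150\big)},\qquad j=1,\dots,287,$$

and $\delta_j<0.84/(2j-1)^2$ for $j\le7$.

In Case II the diagonal entries of $\hat A$ lie in $[1,\,1.007175]$. Take $t=0.995$. Then $\lambda_1\ge t/1.007175$, and interlacing gives $\lambda_{m-j}\le t+\delta_j$. The $(j+1)$st largest of the numbers $c_i(t)$ is therefore at most $\max\{0.0036,\ \delta_j/(2t+\delta_j)\}$. This gives Table 1.

Table 1: Upper bounds on the eight largest $c_i(0.995)$ in Example 2, Case II.

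| Rank | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Bound | 1 | 0.30 | 0.045 | 0.017 | 0.0086 | 0.0052 | 0.0036 | 0.0036 |

Thus eight steps of Algorithm 1 multiply the energy norm of the error by less than $1.4\times10^{-13}$, for every $B$. For comparison, [18] reports 25 ISSOR steps for a reduction of $10^{-12}$, measured there in the Euclidean norm and from the zero vector.

## 6. Conclusion

For every SPD pair $A,\hat A$ and $3k+1\le n\le m-k$, the eigenvalues of $\hat A^{-1}A$ determine the best worst-case performance of deterministic methods based on $Q=B^T\hat A^{-1}B$, up to a factor of two in the number of steps. Algorithm 1 is optimal within that factor. No choice of relaxation parameters gives the ISSOR or GSOR method a bound like that of Theorem 1.

The upper and lower bounds coincide when both extreme eigenvalues have multiplicity greater than $k$. We have not determined $E_k$ exactly for other spectra, and the lower bound does not cover randomized methods.

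## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48** (1986), 499–523.

[2] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[3] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl. **42** (2021), 436–447; arXiv:2005.12960.

[4] M. T. Darvishi and P. Hessari, *Symmetric SOR method for augmented systems*, Appl. Math. Comput. **183** (2006), 409–415.

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[6] S. C. Eisenstat, H. C. Elman and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. **20** (1983), 345–357.

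[7] D. J. Eyre and G. W. Milton, *A fast numerical scheme for computing the response of composites using grid refinement*, Eur. Phys. J. Appl. Phys. **6** (1999), 41–47.

[8] G. H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.

[9] N. I. M. Gould, M. E. Hribar and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput. **23** (2001), 1376–1395.

[10] Z.-D. Huang and X.-Y. Zhou, *On the minimum convergence factor of a class of GSOR-like methods for augmented systems*, Numer. Algorithms **70** (2015), 113–132.

[11] C. Keller, N. I. M. Gould and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl. **21** (2000), 1300–1317.

[12] M. Li and P. Grigas, *Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling*, arXiv:2602.23727 (2026).

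[13] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218 (2023).

[14] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal. **34** (1997), 513–516.

[15] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

[17] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, arXiv:2102.11079 (2021).

[18] D. K. Salkuyeh, S. Shamsi and A. Sadeghi, *An improved symmetric SOR iterative method for augmented systems*, Tamkang J. Math. **43** (2012), 479–490.

[19] C. Vuik, A. Saghir and G. P. Boerstoel, *The Krylov accelerated SIMPLE(R) method for flow problems in industrial furnaces*, Internat. J. Numer. Methods Fluids **33** (2000), 1027–1040.

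[20] S.-L. Wu, T.-Z. Huang and X.-L. Zhao, *A modified SSOR iterative method for augmented systems*, J. Comput. Appl. Math. **228** (2009), 424–433.

[21] R. Y. Zhang and J. K. White, *GMRES-accelerated ADMM for quadratic objectives*, SIAM J. Optim. **28** (2018), 3025–3056; arXiv:1601.06200.
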